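# Necessary and sufficient conditions for the inheritance of risk attitudes in incomplete markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kramkov and Schachermayer showed that the value function of optimal investment is again a utility function exactly when the dual value function is finite. We assume this finiteness, let the utility depend on the state, and ask which further properties pass to the value function. In an arbitrage-free semimartingale market, one condition is *necessary and sufficient* for each of the following: prudence is inherited; decreasing absolute risk aversion is inherited; decreasing relative risk aversion is inherited; optimal wealth is nondecreasing in initial capital. The condition is that ordered claims admit ordered superhedges, and it holds whenever prices are continuous. We also determine, up to pointwise limits, all value functions produced by a given class of utilities. For continuous prices they are generated by two operations, an uninsurable coin toss and a complete binary bet. For arbitrary prices they are characterized by linear functional inequalities.

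*Key words and phrases.* Utility maximization, incomplete markets, duality theory, prudence, decreasing risk aversion, biconvexity.

## 1. Introduction and main results

We work in the model of [11, 12]. A bond with price 1 and $d$ stocks with semimartingale price process $S$ are traded on $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$. The usual conditions hold, $\mathcal F_0$ is trivial and $\mathcal F=\mathcal F_T$. Write $\mathcal X(x)$ for the set of nonnegative processes $X=x+\int H\,dS$. Write $\mathcal Y(y)$ for the set of processes $Y\ge0$ with $Y_0=y$ such that $XY$ is a supermartingale for every $X\in\mathcal X(1)$. By a *market* we always mean a model in which

$$\text{some }\mathbb Q\sim\mathbb P\text{ makes every }X\in\mathcal X(1)\text{ a local martingale.}\tag{1}$$

A *utility function* is a strictly increasing, strictly concave, continuously differentiable $f:(0,\infty)\to\mathbf R$ with $f'(0)=\infty$ and $f'(\infty)=0$. We put $f(0)=f(0+)$ and $f^*(y)=\sup_{x>0}[f(x)-xy]$. An investor is described by a *utility* $U(\omega,x)$, which is measurable in $\omega$ and is a utility function of $x$ for every $\omega$. With $V(\omega,\cdot)=U(\omega,\cdot)^*$, the value functions are

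$$u(x)=\sup_{X\in\mathcal X(x)}\mathbb E[U(X_T)],\qquad v(y)=\inf_{Y\in\mathcal Y(y)}\mathbb E[V(Y_T)].\tag{2}$$

We call $U$ *regular* if

$$\mathbb E|U(x)|<\infty\quad\text{and}\quad v(y)<\infty\qquad\text{for all }x,y>0.\tag{3}$$

For deterministic $U$ this is the condition of [12], where it is shown to be necessary for $u$ to be a utility function.

**THEOREM 1** ([12], Theorem 2; [15], Theorem 3.2, for state-dependent $U$). *If $U$ is regular, then $u$ is a utility function and $v=u^*$. The problems (2) have solutions $\widehat X(x)$ and $\widehat Y(y)$ with unique terminal values, and $U'(\widehat X_T(x))=\widehat Y_T(y)$ for $y=u'(x)$.*

Thus $u$ is the utility function that governs any decision taken before trading starts. Economic conclusions about such decisions rest on finer properties than those in Theorem 1. A utility function $f$

- is *prudent* if $f'$ is convex;
- has *decreasing absolute risk aversion* (DARA) if $\log f'$ is convex;
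- has *decreasing relative risk aversion* (DRRA) if $t\mapsto\log f'(e^t)$ is convex.

DRRA implies DARA, and DARA implies prudence. We say that $U$ has a property if every $U(\omega,\cdot)$ has it.

It is classical that properties of this kind survive averaging and allocation in a complete market; see [3, 8, 20]. In incomplete markets the picture is fragmentary. Roy and Wagenvoort [21] showed that DARA can be lost in a one-period model with one stock, and that it is kept if the demand for both assets increases with wealth. Kramkov and Sîrbu [13] proved, under a sigma-boundedness assumption, that bounds on relative risk aversion are inherited. They also found that the derivative of optimal wealth in $x$ can be negative. Mostovyi, Sîrbu and Zariphopoulou [16] proved that complete monotonicity of the inverse marginal utility is inherited in stochastically dominant markets, and showed that smoothness can be lost in other markets.

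We address three questions.

1. In which markets are prudence, DARA and DRRA inherited?
2. Which properties are inherited in every market with continuous prices?
3. Which functions occur as value functions of given utilities?

The answer to the first involves no preferences. We say that the market admits *ordered superhedging* if the following holds for all $0<x_1<x_2$ and all random variables $0\le g_1\le g_2$: if there are $X^k\in\mathcal X(x_k)$ with $X^k_T\ge g_k$, $k=1,2$, then they can be chosen so that $X^1\le X^2$.

**THEOREM 2.** *For any market the following assertions are equivalent. In items 2–6 the utilities range over all regular, possibly state-dependent, ones.*

1. *The market admits ordered superhedging.*
2. *$\widehat X_T(x_1)\le\widehat X_T(x_2)$ whenever $x_1<x_2$.*
3. *If $U$ is prudent, then so is $u$.*
4. *If $U$ has DARA, then so does $u$.*
5. *If $U$ has DRRA, then so does $u$.*
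6. *Let $\varphi,\psi:(0,\infty)^n\to(0,\infty)$ be concave, with $\psi$ homogeneous of degree one. If*
$$U_0'(\varphi(x))\le\psi\big(U_1'(x_1),\dots,U_n'(x_n)\big)\qquad\text{for all }\omega\text{ and }x\in(0,\infty)^n,\tag{4}$$
*then the value functions $u_0,\dots,u_n$ satisfy the same inequality.*

*These assertions hold whenever $S$ is continuous.*

**PROOF.** We deduce the equivalence from Theorem 6 in Section 2. Let $\mathcal C(x)$ and $\mathcal D(y)$ be the sets of nonnegative random variables dominated by terminal values from $\mathcal X(x)$ and $\mathcal Y(y)$. They satisfy (9) by [11], Proposition 3.1, and ordered superhedging is a restatement of (11).

It remains to check (10). Let $X^1_T$ be maximal in $\mathcal C(x_1)$, where $X^1\in\mathcal X(x_1)$, and let $X^2\in\mathcal X(x_2)$ satisfy $X_T^2\ge X^1_T$. On the event $\{X^2_t<X^1_t\}$ one can switch at time $t$ from $X^1$ to $X^2$ and keep the difference in the bond. By maximality this event is null. Hence $X^2-X^1\in\mathcal X(x_2-x_1)$, which gives (10).

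Finally, let $S$ be continuous and let $X^1,X^2$ superhedge $g_1\le g_2$. The portfolio that follows $X^1$ until it first meets $X^2$, and follows $X^2$ afterwards, superhedges $g_1$ and stays below $X^2$. □

**NOTE 1.** Item 6 contains the comparison $U_0'\le U_1'\Rightarrow u_0'\le u_1'$. Taking for $\varphi$ the arithmetic mean and for $\psi$ the power mean of order $1-k$, it also shows that the inequality $U'U'''\ge k(U'')^2$ is inherited, in its weak form, for each $k\ge0$.

**NOTE 2.** State dependence is needed only for the necessity of item 1, and there it cannot be dropped. If $S$ is a martingale under $\mathbb P$, then $u=U$ for every deterministic $U$, whether or not item 1 holds.

To answer the other two questions we introduce the simplest incomplete markets. A *tree* is a finite rooted binary tree in which each interior node leads to its two children with probabilities $p$ and $1-p$, where $p\in(0,1)$ depends on the node. Each interior node is of one of two kinds. At a *news* node, wealth passes unchanged to both children. At a *bet* with price $q\in(0,1)$, wealth $x$ may be exchanged for amounts $x_1,x_2\ge0$ at the children, subject to $qx_1+(1-q)x_2=x$.

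When utility functions are attached to the leaves, the *value* of the tree is computed backwards by the rules

$$f(x)=pf_1(x)+(1-p)f_2(x),\tag{5}$$

$$f(x)=\max\{pf_1(x_1)+(1-p)f_2(x_2):qx_1+(1-q)x_2=x\}.\tag{6}$$

Both rules produce utility functions, and (6) is equivalent to

$$f^*(y)=pf_1^*\Big(\frac qp\,y\Big)+(1-p)f_2^*\Big(\frac{1-q}{1-p}\,y\Big).\tag{7}$$

Let $\mathcal U$ be a nonempty class of utility functions. It is *closed* if it contains every utility function that is a pointwise limit of its members. A *value function of $\mathcal U$* is the function $u$ of a regular $U$ such that $U(\omega,\cdot)\in\mathcal U$ for all $\omega$. The class is *inherited* in a market if it contains all its value functions in that market. A single deterministic utility corresponds to a class with one element.

**THEOREM 3.**

1. *Let $S$ be continuous and let $U_1,U_2,\dots$ be regular. There is one sequence of trees, with leaves labelled by points of $\Omega$, such that for every $k$ their values converge pointwise to $u_k$ when a leaf labelled $\omega$ carries $U_k(\omega,\cdot)$.*
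2. *Every tree is realized by a market with one continuous stock. That is, the market has a random leaf such that, for any utility functions attached to the leaves, the resulting utility is regular and its value function is the value of the tree.*
3. *Consequently, a utility function is a pointwise limit of value functions of $\mathcal U$ in continuous markets if and only if it is a pointwise limit of values of trees with leaves in $\mathcal U$. A closed class is inherited in every continuous market if and only if it is stable under (5) and (6).*

**NOTE 3.** Suppose that $\mathcal U$ is closed and invariant under $f\mapsto af(b\,\cdot)$ for all $a,b>0$. By (5) and (7) the criterion becomes: *$\mathcal U$ is inherited in every continuous market if and only if both $\mathcal U$ and $\{f^*:f\in\mathcal U\}$ are convex.*

Two standard properties fail this test. Nondecreasing relative risk aversion fails, as the average of $\log x$ and $-1/x$ shows. Temperance, that is, $f''''\le0$, also fails. A bet between logarithmic and power utility yields the inverse marginal utility $(y^{-1}+y^{-r})/2$. As $r\to\infty$, the marginal utility converges to $\max(1,1/(2x))$, whose derivative has a jump and so is not concave. Hence temperance fails for large $r$.

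On a finite probability space, trees are the only markets that satisfy Theorem 2.

**THEOREM 4.** *Let $\Omega$ be finite, with every point measurable and of positive probability. The market admits ordered superhedging if and only if there is a tree whose leaves are the points of $\Omega$, reached with their probabilities under $\mathbb P$, in which exactly the same terminal wealths are available.*

When arbitrary jumps are allowed, the answer is different. By a *portfolio inequality* for $f$ we mean an inequality

$$\sum_{i=1}^n\alpha_if(x_i)\le c+\sum_{j=1}^n\beta_jf(\ell_j(x))\qquad\text{for all }x\in(0,\infty)^n,\tag{8}$$

where $\alpha_i,\beta_j\ge0$, $c\in\mathbf R$, and the $\ell_j$ are nonzero affine functions with nonnegative coefficients. Examples are concavity and the growth bound $f(2x)\le c+2^\gamma f(x)$.

**THEOREM 5.** *A utility function $w$ is a pointwise limit of value functions of $\mathcal U$ in arbitrary markets if and only if $w$ satisfies every portfolio inequality that all members of $\mathcal U$ satisfy. One-period markets with finitely many states suffice. Consequently, a closed class is inherited in every market if and only if it consists of the utility functions satisfying some family of portfolio inequalities.*

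**COROLLARY 1.** *Let $U$ be deterministic. If $u$ is prudent in every one-period market with two stocks and at most five states, then $U$ has constant relative risk aversion.*

Thus prudence, DARA and DRRA pass to $u$ in every continuous market. For a deterministic utility that is neither a power nor the logarithm, up to an affine change, all three fail in some finite market. The corollary is a signed version of the result in [16] that such utilities can produce a value function with no second derivative.

**NOTE 4.** Several ideas come from elsewhere. Alternating a hedgeable and an unhedgeable step appears in the valuation algorithm of [18] and in the splitting scheme of [19] for factor models. The proof of Theorem 3 uses biconvex functions as in [1, 2], and a factorization of $\mathcal Y$ as in [14]. Lemma 1 resembles the exchange axiom of discrete convex analysis [17]. Theorem 4 is an analogue of Duffin's theorem on series-parallel networks [7], and Theorem 5 is analogous to the description of expressibility for valued constraints in [4].

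We leave one question open. For discontinuous $S$ on an infinite $\Omega$, we do not know whether ordered superhedging implies the approximation by trees in Theorem 3.

## 2. The abstract version of Theorem 2

Let $\mathcal C$ and $\mathcal D$ be sets of nonnegative random variables, and put $\mathcal C(x)=x\mathcal C$, $\mathcal D(y)=y\mathcal D$. We assume that $1\in\mathcal C$, that $\mathcal D$ has a strictly positive element, and that for $g,h\ge0$

$$g\in\mathcal C\iff\sup_{h'\in\mathcal D}\mathbb E[gh']\le1,\qquad h\in\mathcal D\iff\sup_{g'\in\mathcal C}\mathbb E[g'h]\le1.\tag{9}$$

We also assume that, for $x_1<x_2$,

$$\xi\text{ maximal in }\mathcal C(x_1),\quad\xi\le g\in\mathcal C(x_2)\quad\Longrightarrow\quad g-\xi\in\mathcal C(x_2-x_1).\tag{10}$$

Define $u$ and $v$ by optimizing over $\mathcal C(x)$ and $\mathcal D(y)$. By [15], Theorem 3.2, Theorem 1 remains true in this setting. We denote the primal solution by $\widehat g(x)$. It is strictly positive, and $U'(\widehat g(x))\in\mathcal D(u'(x))$. The abstract form of ordered superhedging is

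$$\begin{gathered}\text{if }x_1<x_2,\ g_k\in\mathcal C(x_k)\text{ and }g_1\le g_2,\text{ then }g_1\le\xi\text{ and }g_2\le\xi+\zeta\\ \text{for some }\xi\in\mathcal C(x_1)\text{ and }\zeta\in\mathcal C(x_2-x_1).\end{gathered}\tag{11}$$

**THEOREM 6.** *Under these assumptions, (11) is equivalent to each of items 2–6 of Theorem 2, with $\widehat g$ in place of $\widehat X_T$.*

The proof rests on three lemmas. The first gives the sufficiency of (11).

**LEMMA 1.** *Assume (11).*

1. *If $x_1<x_2$ and $g_k\in\mathcal C(x_k)$, there is $\zeta\in\mathcal C(x_2-x_1)$ such that $\zeta\le(g_2-g_1)^+$ and $g_2-\zeta\in\mathcal C(x_1)$.*
2. *If $U$ is regular, $0<g\in\mathcal C(x)$, $h\in\mathcal D(y)$ and $U'(g)\le h$, then $u'(x)\le y$.*

**PROOF.** For item 1, apply (11) to $g_1\wedge g_2\le g_2$. With the resulting $\xi$, the variable $(g_2-\xi)^+$ has the required properties.

For item 2, take $x'>x$ and apply item 1 to $g$ and $g'=\widehat g(x')$. On $\{\zeta>0\}$ we have $g'-\zeta\ge g$. Therefore $U(g')-U(g'-\zeta)\le U'(g)\zeta\le h\zeta$, and

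$$u(x')-u(x)\le\mathbb E[h\zeta]\le(x'-x)y.$$

Let $x'\downarrow x$. □

For necessity we use *test utilities*

$$U(z)=-\sum_{k=1}^ma_kz^{-k},\qquad m\ge2.\tag{12}$$

Here the $a_k$ are bounded nonnegative random variables, $a_1=1$, and $a_m$ is bounded away from zero. A test utility is negative, and hence regular. It has DRRA because $U'(e^t)$ is a sum of exponentials.

**LEMMA 2.** *Suppose that every regular utility with DRRA has a prudent value function. Then $\widehat g(x)$ is nondecreasing in $x$ for every test utility.*

**PROOF.** Put $\rho(z)=z^{-m/2}$ and $F(x)=\rho(\widehat g(x))$. Since $u(x)$ is finite, $F(x)\in\mathbf L^2$. We write $\|\cdot\|$ for the norm of $\mathbf L^2$.

*Step 1: $F$ is locally Lipschitz.* The inequality of arithmetic and geometric means gives

$$\frac{a^{-m}+b^{-m}}2-\Big(\frac{a+b}2\Big)^{-m}\ge\frac12(\rho(a)-\rho(b))^2.$$

Hence there is $c>0$ such that, for $g\in\mathcal C(x)$ and $g'\in\mathcal C(x')$ with finite expected utility,

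$$c\|\rho(g)-\rho(g')\|^2\le u\Big(\frac{x+x'}2\Big)-\frac{\mathbb E[U(g)]+\mathbb E[U(g')]}2.\tag{13}$$

By assumption $u'$ is convex, and so locally Lipschitz. For the optimal $g$ and $g'$, the right side of (13) is therefore locally $O(|x-x'|^2)$.

Thus $F$ is a locally Lipschitz curve in $\mathbf L^2$. Such a curve is differentiable almost everywhere and is the integral of its derivative [6]. It suffices to prove $F'(x)\le0$ at each $x$ where both $F'(x)$ and $u''(x)$ exist. Fix such an $x$ and $K>1$, and put

$$g=\widehat g(x),\qquad A=\{F'(x)>0,\ 1/K\le g\le K\}.$$

We shall show that $\mathbb P[A]=0$.

*Step 2: a perturbed utility.* Let $H(r)=r^{m+1}U'(r)=\sum_kka_kr^{m-k}$. Define $\widetilde U=U-\kappa$, where

$$\kappa(z)=1_A\int_{z\wedge g}^g\big(H(g)-H(r)\big)r^{-m-1}\,dr\ge0.$$

On $A\cap\{z<g\}$ we have $\widetilde U'(z)=H(g)z^{-m-1}$, and elsewhere $\widetilde U'=U'$. The slopes of $\log U'(e^t)$ are at least $-m-1$. Hence $\widetilde U$ has DRRA. It is also regular, so its value function $\widetilde u$ is prudent.

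On $A$, the quotient $(H(g)-H(r))/(g-r)$, $0<r<g$, lies between two positive constants. The lower bound comes from the term $r^{m-1}$ of $H$. Moreover, the ratio of $\int_\theta^1(1-r)r^{-m-1}dr$ to $(\rho(\theta)-1)^2$ is continuous on $(0,1)$, with limits $1/m$ and $2/m^2$ at the endpoints. Substituting $\theta=z/g$, we find constants $c_1,c_2>0$ such that

$$c_11_A\big((\rho(z)-F(x))^+\big)^2\le\kappa(z)\le c_21_A\big((\rho(z)-F(x))^+\big)^2.\tag{14}$$

*Step 3: the loss is of order $o(s^2)$ on both sides of $x$.* Put $\Delta=u-\widetilde u\ge0$. Since $\kappa(g)=0$, we have $\Delta(x)=0$, and therefore $\widetilde u'(x)=u'(x)$. As $s\downarrow0$,

$$\Delta(x-s)\le\mathbb E[\kappa(\widehat g(x-s))]\le c_2\|1_A(F(x-s)-F(x))^+\|^2=o(s^2),$$

because $F'(x)>0$ on $A$. The convexity of $\widetilde u'$ and the existence of $u''(x)$ give

$$\widetilde u(x+s)-\widetilde u(x-s)\ge2su'(x)=u(x+s)-u(x-s)+o(s^2).$$

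It follows that

$$\Delta(x+s)=o(s^2).\tag{15}$$

*Step 4: conclusion.* Let $\widetilde g$ be optimal for $\widetilde U$ with capital $x+s$. By (13) and (14),

$$\begin{aligned}\Delta(x+s)&=u(x+s)-\mathbb E[U(\widetilde g)]+\mathbb E[\kappa(\widetilde g)]\\&\ge2c\|\rho(\widetilde g)-F(x+s)\|^2+c_1\|1_A(\rho(\widetilde g)-F(x))^+\|^2.\end{aligned}$$

By (15) both norms are $o(s)$. Hence $\|1_A(F(x+s)-F(x))^+\|=o(s)$. This means that $F'(x)\le0$ on $A$, so $\mathbb P[A]=0$. □

**LEMMA 3.** *If $\widehat g(x)$ is nondecreasing in $x$ for every test utility, then (11) holds.*

**PROOF.** Let $g_1\le g_2$ be as in (11). For $n\ge2$ put $b_{k,n}=(g_k\wedge n)\vee n^{-1}$, which belongs to $\mathcal C(x_k+1/n)$. Consider the test utility

$$U_n(z)=-\frac1z-\Big(\frac{b_{2,n}}z\Big)^n-\Big(\frac{b_{1,n}}z\Big)^{n^2},$$

and let $g_{k,n}$ be its solution with capital $x_k+1/n$. Since $\mathbb E[U_n(g_{k,n})]\ge\mathbb E[U_n(b_{k,n})]$ and $1\le b_{2,n}/b_{1,n}\le n^2$, we have

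$$\mathbb E\Big[\Big(\frac{b_{2,n}}{g_{2,n}}\Big)^n\Big]\le n+2,\qquad\mathbb E\Big[\Big(\frac{b_{1,n}}{g_{1,n}}\Big)^{n^2}\Big]\le n+1+n^{2n}.$$

Markov's inequality and the Borel–Cantelli lemma yield $\liminf_ng_{k,n}\ge g_k$ almost surely, for $k=1,2$.

By assumption $g_{1,n}\le g_{2,n}$. Being optimal, $g_{1,n}$ is maximal in $\mathcal C(x_1+1/n)$. So (10) gives $\zeta_n=g_{2,n}-g_{1,n}\in\mathcal C(x_2-x_1)$. By [5], Lemma A1.1, suitable forward convex combinations of the pairs $(g_{1,n},\zeta_n)$ converge almost surely to some $(\xi,\zeta)$. Fatou's lemma and (9) show that $\xi\in\mathcal C(x_1)$ and $\zeta\in\mathcal C(x_2-x_1)$. By construction $\xi\ge g_1$ and $\xi+\zeta\ge g_2$. □

**PROOF OF THEOREM 6.** Assume (11). To prove item 2, put $g_k=\widehat g(x_k)$ and take $\zeta$ from item 1 of Lemma 1. Then $g_1+\zeta\in\mathcal C(x_2)$ and $g_2-\zeta\in\mathcal C(x_1)$. By concavity,

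$$U(g_1+\zeta)+U(g_2-\zeta)\ge U(g_1)+U(g_2).$$

Both new variables are therefore optimal, and uniqueness gives $g_2=g_1+\zeta\ge g_1$.

To prove item 6, let $g_k$ be optimal for $U_k$ with capital $x_k$. Put $y_k=u_k'(x_k)$ and $h_k=U_k'(g_k)\in\mathcal D(y_k)$. An affine function supporting $\varphi$ at $x$ is positive on the orthant, so its coefficients are nonnegative. Hence $\varphi(g)\in\mathcal C(\varphi(x))$. A supporting function of $\psi$ has nonnegative coefficients and no constant term. Hence $\psi(h)\in\mathcal D(\psi(y))$. By (4), $U_0'(\varphi(g))\le\psi(h)$, and item 2 of Lemma 1 gives $u_0'(\varphi(x))\le\psi(y)$.

Items 3, 4 and 5 follow from item 6 with $n=2$ and $U_0=U_1=U_2$. For $(\varphi,\psi)$ take, respectively, two arithmetic means, the arithmetic and the geometric mean, and two geometric means.

Conversely, each of items 3, 4 and 5 implies the hypothesis of Lemma 2. That lemma, or item 2, gives the hypothesis of Lemma 3, and (11) follows. □

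## 3. Continuous markets

If $S$ is continuous, then (1) implies that $S=S_0+M+\int d\langle M\rangle\lambda$, where $M$ is a continuous local martingale and $\lambda$ is $M$-integrable; see [22]. Put $Z=\mathcal E(-\int\lambda\,dM)$. This process is continuous and strictly positive. For every wealth process $X$, the product $ZX$ is a constant plus a stochastic integral with respect to $M$. In particular, $Z\in\mathcal Y(1)$.

The key to Theorem 3 is the following form of Jensen's inequality.

**LEMMA 4.** *Let $S$ be continuous. Let $G:(0,\infty)^n\times(0,\infty)^n\to\mathbf R$ be bounded below and nonincreasing in each coordinate. Assume that*

$$\Gamma(m,z;l)=G(m/z,zl),\qquad m,l\in(0,\infty)^n,\ z>0,\tag{16}$$

*is convex in $(m,z)$ for fixed $l$, and convex in $l$ for fixed $(m,z)$. Let $X^k\in\mathcal X(x_k)$ and $Y^k\in\mathcal Y(y_k)$ satisfy $X^k\ge\delta$ and $Y^k\ge\delta Z$ for some $\delta>0$, and suppose that $\mathbb E[G(\delta\mathbf 1,Y_T)]<\infty$. Then*

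$$G(x,y)\le\mathbb E[G(X_T,Y_T)].\tag{17}$$

**PROOF.** Put $A=(ZX,Z)$ and $L=Y/Z$, so that $G(X,Y)=\Gamma(A;L)$. We first show that $A$ and $L$ are orthogonal. For $a\in\mathbf R^d$,

$$\mathcal E(a\cdot M)/Z=\mathcal E\Big(\int(a+\lambda)\,dS\Big)\in\mathcal X(1).$$

Hence $L^k\mathcal E(a\cdot M)$ is a supermartingale. Taking $a=0$, we can write $L^k=L^k_0+N^k-B^k$, where $N^k$ is a local martingale and $B^k$ is predictable and nondecreasing. Integration by parts shows that $B^k-[a\cdot M,N^k]$ is nondecreasing for every $a$. This forces $[M,N^k]=0$, and so $[A,L]=0$.

A finite separately convex function is continuous. Let $\eta$ be a smooth probability density with compact support in $(0,1)^{2n+1}$, and for $0<\varepsilon\le1$ put

$$\Gamma_\varepsilon(\cdot)=\int\Gamma(\cdot+\varepsilon r)\,\eta(r)\,dr.$$

This function is smooth, convex in each of its two blocks of variables, and nonincreasing in $l$.

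Apply Itô's formula to $\Gamma_\varepsilon(A;L)$. The mixed second-order term vanishes. The other two second-order terms are nondecreasing by convexity. So is the sum of the jump corrections, because only $L$ jumps. The integral with respect to $-B$ is nondecreasing by monotonicity. Thus $\Gamma_\varepsilon(A;L)$ is a local martingale plus a nondecreasing process.

Let $\tau_j$ be the first exit time of $Z$ from $(1/j,j)$, capped at $T$. Up to $\tau_j$, all arguments of $G$ that occur in $\Gamma_\varepsilon(A;L)$ are at least $\delta/(j(j+1))$. The stopped process is therefore bounded, uniformly in $\varepsilon$, and is a submartingale. Letting $\varepsilon\to0$, we obtain

$$G(x,y)\le\mathbb E[G(X_{\tau_j},Y_{\tau_j})].$$

Since $Y$ is a supermartingale, monotonicity and Jensen's inequality give

$$G(X_{\tau_j},Y_{\tau_j})\le G(\delta\mathbf1,Y_{\tau_j})\le\mathbb E[G(\delta\mathbf1,Y_T)\mid\mathcal F_{\tau_j}].$$

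As $\mathbb P[\tau_j<T]\to0$, the contribution of $\{\tau_j<T\}$ vanishes in the limit, and (17) follows. □

**PROOF OF THEOREM 3.** *Item 1.* For a tree $\mathsf t$ labelled by points of $\Omega$, let $u_k^{\mathsf t}$ be its value for $U_k$ and let $v_k^{\mathsf t}$ be the conjugate function. Fix regular $U_1,\dots,U_n$, with repetitions allowed, and points $x_1,\dots,x_n>0$. Put $y_k=u_k'(x_k)$. We claim that for each $\varepsilon>0$ there is a tree such that

$$u_k^{\mathsf t}(x_k)\ge u_k(x_k)-\varepsilon,\qquad v_k^{\mathsf t}(y_k)\le v_k(y_k)+\varepsilon,\qquad k\le n.\tag{18}$$

The second inequality implies $u_k^{\mathsf t}(x_k)\le v_k^{\mathsf t}(y_k)+x_ky_k\le u_k(x_k)+\varepsilon$. Item 1 then follows by a diagonal argument over all pairs consisting of a utility and a rational point, since the functions are monotone and the limits are continuous.

For $f$ given by (5), and any $y^1,y^2>0$,

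$$f^*\big(py^1+(1-p)y^2\big)\le pf_1^*(y^1)+(1-p)f_2^*(y^2).\tag{19}$$

Joining two trees by a news node therefore shows that the vectors dominating some $(-u_k^{\mathsf t}(x_k),v_k^{\mathsf t}(y_k))_{k\le n}$ form a convex set. By separation, the claim follows once we prove, for all $\alpha,\beta\in\mathbf R^n_+$, that

$$G(x,y)\le\sum_k\big(\beta_kv_k(y_k)-\alpha_ku_k(x_k)\big),\tag{20}$$

where $G$ is defined on $(0,\infty)^n\times(0,\infty)^n$ by

$$G(x,y)=\inf_{\mathsf t}\sum_k\big(\beta_kv_k^{\mathsf t}(y_k)-\alpha_ku_k^{\mathsf t}(x_k)\big).$$

The function $G$ is nonincreasing and less than $+\infty$. By (5) and (19), it is convex in $y$. To obtain the other convexity, let

$$(m,z)=p(m^1,z^1)+(1-p)(m^2,z^2),$$

and join two trees by a bet with probability $p$ and price $q=pz^1/z$. Then $m/z=qm^1/z^1+(1-q)m^2/z^2$, so (6) and (7) give

$$G(m/z,zl)\le pG(m^1/z^1,z^1l)+(1-p)G(m^2/z^2,z^2l).$$

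Thus $G\vee(-K)$ satisfies the assumptions of Lemma 4 for every constant $K$.

Take $X^k=\widehat X^k(x_k)+\delta$ and $Y^k=\widehat Y^k(y_k)+\delta Z$. Using the tree that consists of the single leaf $\omega$, we get

$$G(X_T,Y_T)\le\Xi:=\sum_k\big(\beta_kV_k(\widehat Y^k_T)-\alpha_kU_k(\widehat X^k_T)\big).$$

In the same way, $G(\delta\mathbf1,Y_T)$ is bounded above by $\sum_k(\beta_kV_k(\widehat Y_T^k)-\alpha_kU_k(\delta))$, which is integrable by (3). Lemma 4 yields

$$G(x+\delta\mathbf1,y+\delta\mathbf1)\vee(-K)\le\mathbb E[\Xi\vee(-K)].$$

Letting $\delta\to0$, by continuity of $G\vee(-K)$, and then $K\to\infty$, we obtain (20).

*Item 2.* We may rescale time so that $T$ is an integer at least as large as the depth of the tree. Let $W^1,W^2$ be independent Brownian motions under a measure $\mathbb Q$, with their augmented filtration. Start at the root. At time $k$, move to the first child on an event $E_k$ and to the second child otherwise. With $\Phi$ the normal distribution function, the event and the price on $[k-1,k]$ are defined as follows.

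- At a bet, $E_k=\{W^1_k-W^1_{k-1}\le\Phi^{-1}(q)\}$ and $S_t=S_{k-1}+\mathbb Q[E_k\mid\mathcal F_t]-q$.
- At a news node, $E_k=\{W^2_k-W^2_{k-1}\le\Phi^{-1}(p)\}$ and $S$ is constant.

After a leaf is reached, $S$ is constant. Then $S$ is a bounded continuous $\mathbb Q$-martingale. Choose $d\mathbb P/d\mathbb Q$ as a function of the leaf so that the leaves have their prescribed probabilities. This density takes finitely many positive values, which gives (1) and (3).

Every choice of bets is financed by a nonnegative wealth process with constant holdings on each unit interval. Conversely, let $X\in\mathcal X(x)$. Assign to a node of depth $k$ the $\mathbb Q$-expectation of $X_k$ given that the node is reached. These amounts are unchanged across news nodes. At a bet they satisfy $qx_1+(1-q)x_2\le x'$, where $x'$ is the amount at that node. Given the leaf, $\mathbb P$ and $\mathbb Q$ coincide. Jensen's inequality thus bounds $\mathbb E[U(X_T)]$ by the value of the tree.

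Item 3 follows at once from items 1 and 2. □

## 4. Finite markets

We use a theorem of Gurvich [9]; see also [10]. Let $\mathcal A$ be a family of pairwise incomparable nonempty sets whose union is a finite set $\Omega$. A *transversal* is a set meeting every member of $\mathcal A$. The theorem states that, if each member meets each minimal transversal in exactly one point, then $\mathcal A$ is *read-once*. This means that either $\Omega$ is a single point, or there are a partition $\Omega=\Omega_1\cup\Omega_2$ and read-once families $\mathcal A_k$ on $\Omega_k$ such that

$$\mathcal A=\mathcal A_1\cup\mathcal A_2\qquad\text{or}\qquad\mathcal A=\{A_1\cup A_2:A_k\in\mathcal A_k\}.\tag{21}$$

**PROOF OF THEOREM 4.** Suppose that the market is a tree. By item 2 of Theorem 3 and the last assertion of Theorem 2, it inherits prudence. By Theorem 2 it admits ordered superhedging.

Conversely, assume ordered superhedging. Let $\mathcal L\subset\mathbf R^\Omega$ be the space of replicable claims and let $\pi$ be the price functional on $\mathcal L$. Consider the polytopes

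$$\mathcal P=\{g\in\mathcal L:g\ge0,\ \pi(g)=1\},\qquad\mathcal Q=\Big\{h\ge0:\sum_\omega h(\omega)g(\omega)=\pi(g)\ \ \forall g\in\mathcal L\Big\}.$$

The first is the set of terminal wealths available from unit capital. The second has a strictly positive element, by (1). Call a nonzero claim *elementary* if every claim vanishing outside its support is a multiple of it. The vertices of $\mathcal P$ are its elementary members. For a vertex of $\mathcal Q$, the coordinates in its support are linearly independent functionals on $\mathcal L$.

*Step 1: an elementary claim $e$ with positive price is nonnegative.* Normalize so that $\pi(e)=1$, and choose $N>0$ with $N+e\ge0$. Apply item 1 of Lemma 1 to $N$ and $N+e$. We obtain $0\le\zeta\le e^+$ and $g,g'\in\mathcal P$ such that $\zeta\le g$ and $N+e-\zeta\le Ng'$. The two sides of $N+e\le g+Ng'$ have the same price, so equality holds and $\zeta=g$. Thus $g$ vanishes outside the support of $e$, and $e=g\ge0$.

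*Step 2: if $g$ and $h$ are vertices of $\mathcal P$ and $\mathcal Q$, their supports $A$ and $B$ have exactly one common point.* The supports meet because $\sum gh=1$. As $g$ is elementary, no nonzero claim vanishes on $B\cup A^c$. We can therefore extend $B$ to a set $J\subset B\cup A^c$ whose coordinates form a basis of the dual of $\mathcal L$. Let $(e_i)_{i\in J}$ be the dual basis of $\mathcal L$. Each $e_i$ is elementary. For $i\in B$ we have $\pi(e_i)=h(i)>0$, so $e_i\ge0$ by Step 1. Since

$$g=\sum_{i\in A\cap B}g(i)e_i,$$

each $e_i$ in this sum vanishes outside $A$, and is therefore a multiple of $g$. By linear independence the sum has one term.

*Step 3: the family $\mathcal A$ of supports of the vertices of $\mathcal P$ is read-once.* Its members are incomparable, and they cover $\Omega$ because $1\in\mathcal P$. By Step 2 and Gurvich's theorem, it is enough to show that every transversal $E$ contains the support of a vertex of $\mathcal Q$. A minimal transversal then equals such a support.

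Suppose that $E$ contains no such support. By Farkas' lemma there is a claim $g$ with $g\le0$ on $E$ and $\pi(g)>0$. The claims that vanish where $g$ does, and elsewhere have the same weak sign as $g$, form a pointed polyhedral cone. Its extreme rays are elementary, and one of them has positive price. By Step 1 that ray is nonnegative, so it vanishes on $E$. It gives a vertex of $\mathcal P$ whose support misses $E$, a contradiction.

*Step 4: construction of the tree.* Each $\omega$ lies in the support of some vertex $h$ of $\mathcal Q$. By Step 2, every vertex $g$ of $\mathcal P$ with $g(\omega)>0$ satisfies $g(\omega)=1/h(\omega)$. Hence there is a function $c>0$ such that

$$\mathcal P=\operatorname{conv}\{c1_A:A\in\mathcal A\}.$$

We show by induction that any polytope of this form which contains $1$, with $\mathcal A$ read-once, is the set of terminal wealths of a tree. The case of one point is trivial. Otherwise use (21), and put $\mathcal P_k=\operatorname{conv}\{c1_A:A\in\mathcal A_k\}$ and $p=\mathbb P[\Omega_1]$.

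In the second case of (21), $\mathcal P=\mathcal P_1\times\mathcal P_2$, and the root is a news node. In the first case, $\mathcal P=\operatorname{conv}(\mathcal P_1\cup\mathcal P_2)$. Since $1\in\mathcal P$, there is $q\in(0,1)$ with $1_{\Omega_1}\in q\mathcal P_1$ and $1_{\Omega_2}\in(1-q)\mathcal P_2$. The root is then a bet with price $q$, followed by the polytopes $q\mathcal P_1$ and $(1-q)\mathcal P_2$. In both cases the induction hypothesis applies on each $\Omega_k$ with the conditional probability. □

## 5. Arbitrary markets

We first show that a ban on short sales can be imitated by adding unlikely states.

**LEMMA 5.** *Let $U$ be a utility on a finite probability space, with values in $\mathcal U$. Let $R_0=1$, let $R_1,\dots,R_n$ be strictly positive random variables, and put*

$$\bar u(x)=\max\Big\{\mathbb E[U(x\,\theta\cdot R)]:\theta\in\mathbf R_+^{n+1},\ \sum_i\theta_i=1\Big\}.$$

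*Then $\bar u$ is a pointwise limit of value functions of $\mathcal U$ in one-period markets with $n$ stocks and $n+1$ additional states.*

**PROOF.** Let all stocks have initial price 1 and terminal prices $R_1,\dots,R_n$ in the old states. Add $n+1$ states of total probability $\eta$, carrying a fixed member of $\mathcal U$. In these states the terminal price vector is $0$, or $K$ times one of the coordinate vectors, where $K>n$. The initial price vector is interior to the convex hull of these points, so (1) holds.

The admissible portfolio weights form the compact set $\Theta_K$ of all $\theta$ with $\sum_i\theta_i=1$ such that

$$\theta_0\ge0,\qquad\theta_0+K\theta_i\ge0\ \ (1\le i\le n),\qquad\theta\cdot R\ge0\text{ in the old states}.$$

Fix $x$ and let $\eta\to0$. The upper limit of the value is at most $\bar u_K(x)=\max_{\theta\in\Theta_K}\mathbb E[U(x\,\theta\cdot R)]$. Using nonnegative weights with $\theta_0>0$, we see that the lower limit is at least $\bar u(x)$. As $K\to\infty$, the sets $\Theta_K$ decrease to the simplex, so $\bar u_K(x)\downarrow\bar u(x)$ by upper semicontinuity. A diagonal argument over rational $x$ completes the proof. □

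**PROOF OF THEOREM 5.** Suppose that all members of $\mathcal U$ satisfy (8). In any market,

$$\ell_j\big(\widehat X(x_1),\dots,\widehat X(x_n)\big)\in\mathcal X(\ell_j(x)).$$

Substituting the optimal terminal wealths in (8) and taking expectations shows that every value function of $\mathcal U$ satisfies (8). So do their pointwise limits.

Conversely, let $w$ satisfy all portfolio inequalities that hold on $\mathcal U$. Fix $x_1,\dots,x_n>0$, and put $x_0=1$ and $y_j=w'(x_j)$. For a utility function $f$ and $g,h\in(0,\infty)^n$, with $g_0=1$, consider the vector

$$\Lambda(f,g,h)=\Big(\big(-f(g_i)\big)_{1\le i\le n},\ \big(f^*(h_j)\big)_{1\le j\le n},\ (g_ih_j)_{0\le i\le n,\,1\le j\le n}\Big).$$

Let $\mathcal K$ be the set of vectors that dominate a convex combination of vectors $\Lambda(f,g,h)$ with $f\in\mathcal U$. We claim that $\Lambda(w,x,y)$ lies in the closure of $\mathcal K$.

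If not, there are $\alpha_i,\beta_j,b_{ij}\ge0$ and $c\in\mathbf R$ such that

$$\sum_i\alpha_if(g_i)\le c+\sum_j\Big(\beta_jf^*(h_j)+h_j\sum_{i=0}^nb_{ij}g_i\Big)\tag{22}$$

holds for all $f\in\mathcal U$ and all $g,h$, but fails at $(w,x,y)$. After a small increase we may assume that every $b_{0j}>0$. The infimum over $h_j$ of the $j$th term on the right is $0$ if $\beta_j=0$, and is $\beta_jf(\sum_ib_{ij}g_i/\beta_j)$ otherwise. So the validity of (22) for all $g,h$ is equivalent to a portfolio inequality for $f$. That inequality holds on $\mathcal U$, and hence for $w$. This contradiction proves the claim.

Therefore, for each $\varepsilon>0$, there is a finite probability space with a utility $U$ taking values in $\mathcal U$ and with strictly positive $g_i,h_j$, such that

$$\mathbb E[U(g_i)]\ge w(x_i)-\varepsilon,\qquad\mathbb E[V(h_j)]\le w^*(y_j)+\varepsilon,\qquad\mathbb E[g_ih_j]\le(1+\varepsilon)x_iy_j.$$

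The last inequality includes $i=0$. Take $R_i=g_i/x_i$ in Lemma 5. Then

$$w(x_j)-\varepsilon\le\bar u(x_j)\le\mathbb E[V(h_j)]+x_j\max_i\mathbb E[R_ih_j]\le w(x_j)+\varepsilon(1+x_jy_j).$$

Lemma 5 and a diagonal argument over rational points show that $w$ is a pointwise limit of value functions of $\mathcal U$ in finite one-period markets. The assertion on closed classes is an immediate consequence. □

**PROOF OF COROLLARY 1.** The market with constant prices shows that $U$ is prudent. Hence $U'$ is locally Lipschitz, and $r(x)=-xU''(x)/U'(x)$ exists and is positive outside a countable set. If $r$ is not constant, choose $a_1,a_2$ with $r_1=r(a_1)>r_2=r(a_2)$.

Take two equally likely states. Put $g=(a_1,a_2)$, $y=\mathbb E[gU'(g)]$ and $h=U'(g)/y$. The weights $p_k=a_kh_k/2$ sum to one. In the complete market with state-price density $h$, let $w$ be the value function and $\xi(x)$ the optimal wealth. Then $U'(\xi(x))=w'(x)h$, $\xi(1)=g$ and $w'(1)=y$. Differentiating the budget constraint at $x=1$ gives

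$$-\frac{w''(1)}y=\bar r:=\Big(\frac{p_1}{r_1}+\frac{p_2}{r_2}\Big)^{-1},\qquad\frac{\xi_1'(1)}{a_1}=\frac{\bar r}{r_1}<1.$$

So, for $x$ near 1, we have $\xi_1(x)/x>a_1$ if $x<1$ and $\xi_1(x)/x<a_1$ if $x>1$.

For small $\delta>0$, the claim $g'=(a_1+\delta/h_1,\ a_2-\delta/h_2)$ is positive and has price 1. Let $\bar w$ be the value function of an investor restricted to long positions in $g$ and $g'$. Just to the left of 1, the claim $\xi(x)$ is available to her, so $\bar w=w$. Just to the right of 1, concavity shows that she holds only $g$, so $\bar w(x)=\mathbb E[U(xg)]$. Therefore

$$-\bar w''(1+)=y(p_1r_1+p_2r_2)>y\bar r=-\bar w''(1-),$$

and $\bar w'$ is not convex near 1.

Choose $b>0$ with $bg\ge1$, and take $R_1=bg$ and $R_2=bg'$ in Lemma 5. The bond is dominated by $R_1$, so $\bar u(x)=\bar w(bx)$. Thus $\bar u$ is a pointwise limit of value functions of $U$ in markets with two stocks and five states. If all of them were prudent, $\bar u'$ would be convex, which is a contradiction. □
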